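\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbf{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\coNP}{\mathit{coNP}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\naf}{\mathit{not}\ }

\title{Beyond Convex Generalized Atoms: Coincidence of the FLP and PSP Semantics, and a Complexity Boundary for Hereditary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beyond Convex Generalized Atoms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Generalized atoms allow the body of a rule to be any Boolean function of atoms. Alviano and Faber proved that two leading semantics for such rules, FLP and PSP, agree when all bodies are convex, and that cautious reasoning under PSP stays in $\coNP$ when bodies have bounded domains. We replace both sufficient conditions by characterizations, for finite propositional programs with atomic heads. First, we determine the programs on which the semantics agree under every addition of convex rules that respects a given dependency graph. Second, we consider any class of Boolean functions that is closed under fixing arguments, with bodies given as circuits. Cautious reasoning under PSP is in $\coNP$ if the class omits a single clause, and otherwise it is not, unless $\coNP\subseteq\NP/\poly$. If the class is also closed under conjunction, the problem is in $\coNP$ except when the class contains all Boolean functions, in which case it is $\Pi^P_2$-complete. The upper bounds come from explicit test sets for conditional satisfaction, whose size is optimal for the class of all functions that omit a given clause.
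\end{abstract}

\section{Introduction}

Aggregates, abstract constraints and queries to ontologies can all be viewed as Boolean functions placed in rule bodies. When recursion passes through such functions, several notions of answer set compete. The FLP semantics \cite{flp} asks for a minimal model of a reduct. The PSP semantics, named after Pelov, Son and Pontelli \cite{pelov,pdb,sp}, asks for a derivation in which each body used is true on a whole interval of interpretations. This requirement is called conditional satisfaction.

Alviano and Faber \cite{af} proved that the two semantics agree on programs with convex bodies \cite{lt}, confirming a remark in \cite{lpst}. They gave complexity-theoretic evidence that no larger class has this property. They also looked for the point at which cautious reasoning under PSP leaves $\coNP$. For FLP, one non-convex function suffices for $\Pi^P_2$-hardness \cite{af-boundary}. For PSP they showed that bodies with bounded domains never suffice, but they obtained no exact boundary.

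Convexity is still the condition for agreement in later comparisons of the semantics \cite{afg-survey,vbd}. On the complexity side, several sufficient conditions are available. Conditional satisfaction is tractable for most standard aggregates \cite{sp}, for bipolar functions with known polarities \cite{sw}, and for the aligned dl-atoms of Killen and You \cite{ky}. The work closest to ours is by Alviano, Faber and Strass \cite{afs}, who unify tractable cases by using an order on the domain to reduce the number of evaluations. We take the idea of ordered domains from them. To our knowledge, no condition was known to be both sufficient and necessary.

We first strengthen the coincidence theorem. Given a graph that contains the positive dependencies of a program, we define convexity along the loops of that graph. This condition holds exactly when the semantics agree under all additions of convex rules that respect the graph (Theorem~\ref{thm:coincidence}). It admits recursive non-convex bodies. It also shows, with no complexity assumption, that convexity cannot be relaxed as a condition on the functions alone.

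Our main result concerns complexity. Call a binary word $w$ a \emph{hole} of a function if fixing some arguments leaves a function that is false at $w$ and nowhere else. We prove that if $w$ is not a hole, then conditional satisfaction can be decided by testing only the words that do not contain $w$ as a subsequence (Theorem~\ref{thm:tests}). For fixed $w$ there are polynomially many such words. Convex bodies, bounded domains, counting aggregates and suitably ordered bipolar bodies are all instances.

For classes closed under fixing arguments, the absence of some hole is also necessary. If every word is a hole of some member, then conditional satisfaction on $n$ atoms needs $2^n$ evaluations (Theorem~\ref{thm:optimal}). With bodies given as circuits, cautious reasoning is then outside $\coNP$ unless $\coNP\subseteq\NP/\poly$ (Theorem~\ref{thm:boundary}). For classes that are also closed under conjunction we obtain an unconditional classification of both semantics (Theorem~\ref{thm:trichotomy}). In particular, \emph{every} such class other than the class of all functions keeps PSP in $\coNP$.

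\section{Syntax and Semantics}

We use the language of \cite{af}, except that the domain of a body is listed in some order. The order has no effect on answer sets.

\subsection{Syntax}

Fix a countably infinite set of atoms. An \emph{interpretation} is a finite set of atoms. A \emph{structure} is an expression $S=f(a_1,\dots,a_n)$, where $f:\{0,1\}^n\to\{0,1\}$ and the $a_i$ are distinct atoms. Its \emph{domain} is $D_S=\{a_1,\dots,a_n\}$. A \emph{rule} $r$ has the form $H(r)\leftarrow B(r)$, where $H(r)$ is an atom and $B(r)$ is a structure. A \emph{program} is a finite set of rules. Conjunctions of literals are written as usual, and a \emph{fact} is a rule whose body is the empty conjunction.

For a class $\F$ of Boolean functions, a datalog$^{\F}$ program is one in which each body is a conjunction of atoms or has the form $f(a_1,\dots,a_n)$ with $f\in\F$.

A \emph{restriction} of $f$ arises by fixing any number of arguments to constants, the other arguments keeping their order. A class is \emph{hereditary} if it is closed under restrictions. This is a natural requirement, since a program can fix an argument to 1 by a fact, and to 0 by using an atom that heads no rule. A class is \emph{closed under conjunction} if it contains $f\wedge g$ whenever it contains functions $f$ and $g$ of equal arity.

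For $w\in\{0,1\}^d$, the \emph{clause} $\cl_w:\{0,1\}^d\to\{0,1\}$ is the function that is false at $w$ and true elsewhere.

\begin{example}\label{ex:running}
The structure $\cl_{01}(a,b)$ expresses $a\vee\neg b$, or equivalently $\mathit{SUM}(\{a=1,b=-1\})\geq0$. The running example of \cite{af} is
\[
P_1=\{\,a\leftarrow\cl_{01}(a,b);\ \ b\leftarrow\cl_{01}(b,a)\,\}.
\]
\end{example}

An \emph{encoding} of $\F$ is a way of describing its members by strings, such that a described function can be evaluated in polynomial time. Unless we say otherwise, a member may be described by any Boolean circuit that computes it. Every encoding translates into circuits in polynomial time, so upper bounds for circuits hold for all encodings.

That the input is a datalog$^{\F}$ program is a promise. Algorithms must keep their time bound on all inputs, but need to be correct only on legal ones. Reductions must produce legal inputs.

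\subsection{Semantics}

We write $I\models f(a_1,\dots,a_n)$ if $f$ is true at the word whose $i$-th letter is 1 exactly when $a_i\in I$. An interpretation $I$ is a \emph{model} of $P$, written $I\models P$, if $H(r)\in I$ for all $r\in P$ with $I\models B(r)$.

\begin{definition}[Convexity]
A structure $S$, and the function it applies, is \emph{convex} if $X\subseteq Y\subseteq Z$, $X\models S$ and $Z\models S$ imply $Y\models S$. A program is convex if all its bodies are.
\end{definition}

\begin{definition}[FLP Answer Sets]
Let $P^M=\{r\in P\mid M\models B(r)\}$. A model $M$ of $P$ is an \emph{FLP answer set} if no proper subset of $M$ is a model of $P^M$.
\end{definition}

\begin{definition}[PSP Answer Sets]
For $I\subseteq M$, the pair $(I,M)$ \emph{conditionally satisfies} $S$, written $(I,M)\models S$, if $J\models S$ whenever $I\subseteq J\subseteq M$. For a model $M$ of $P$,
\[
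K^P_M(I)=\{H(r)\mid r\in P,\ (I,M)\models B(r)\}
\]
defines a monotone operator on the subsets of $M$. The model $M$ is a \emph{PSP answer set} if it is the least fixpoint of this operator.
\end{definition}

The least fixpoint is contained in every $J\subseteq M$ with $K^P_M(J)\subseteq J$. Every model $J\subseteq M$ of $P^M$ satisfies this inclusion. Hence each PSP answer set is an FLP answer set, as is well known \cite{pdb,sp}. We say that the semantics \emph{coincide} on $P$ if the converse holds too.

\begin{example}
Under both semantics, the answer sets of $P_1$ are $\{a\}$ and $\{b\}$. After adding $a\leftarrow b$ and $b\leftarrow a$, the set $\{a,b\}$ is an FLP answer set, and there is no PSP answer set.
\end{example}

\emph{Answer set checking} asks whether a given interpretation is an answer set of a given program. \emph{Cautious reasoning} asks whether a given atom lies in all answer sets of a given program.

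\section{Locating the Boundaries between FLP and PSP}

Section~\ref{sec:harmony} characterizes coincidence. Section~\ref{sec:rests} turns to the cost of conditional satisfaction and proves the combinatorial lemma that controls it. Section~\ref{sec:resolution} derives the complexity boundary from that lemma.

\subsection{Harmony: Convexity along Loops}\label{sec:harmony}

An atom $a$ is \emph{positive} in $S$ if $I\not\models S$ and $I\cup\{a\}\models S$ for some $I$. Removing an atom that is not positive therefore never falsifies $S$. The graph $G_P$ has an arc $(H(r),a)$ for each $r\in P$ and each atom $a$ that is positive in $B(r)$. A directed graph $G$ on the set of all atoms \emph{covers} $P$ if it contains these arcs. A \emph{loop} of $G$ is a finite nonempty set of atoms that induces a strongly connected subgraph. Every singleton is a loop.

\begin{definition}[Convexity along a Graph]\label{def:along}
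A program $P$ is \emph{convex along} $G$ if the following holds for each model $M$ of $P$ and each loop $C\subseteq M$ of $G$. If some $r\in P$ with $H(r)\in C$ satisfies $M\models B(r)$ and $M\setminus C\models B(r)$, then some $r'\in P$ with $H(r')\in C$ satisfies $(M\setminus C,M)\models B(r')$.
\end{definition}

A convex program is convex along every graph, with $r'=r$. The next theorem thus contains Theorem~1 of \cite{af}. Its proof uses two familiar devices: passing to a terminal component, as for loop formulas \cite{lz} and in \cite{afg-rewriting}, and a separating context of the kind used for strong equivalence \cite{lpv}.

\begin{theorem}\label{thm:coincidence}
Let $G$ cover $P$. The following are equivalent.
\begin{enumerate}
\item[(a)] $P$ is convex along $G$.
\item[(b)] The semantics coincide on $P\cup R$ for every convex program $R$ covered by $G$.
\item[(c)] The semantics coincide on $P\cup R$ for every program $R$ that consists of facts and of rules $a\leftarrow b$ with $(a,b)$ an arc of $G$.
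\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). A model of a union is a model of both parts, so convexity along $G$ is preserved by unions. Thus $Q=P\cup R$ is covered by $G$ and convex along $G$. Let $M$ be an FLP answer set of $Q$, let $T$ be the least fixpoint of $K^Q_M$, and suppose that $V=M\setminus T$ is nonempty. In the subgraph of $G$ induced by $V$, choose a strongly connected component $C$ with no arc to $V\setminus C$. Then $C$ is a loop.

By minimality of $M$, the set $M\setminus C$ violates some $r\in Q^M$. Both $M$ and $M\setminus C$ satisfy $B(r)$, and $H(r)\in C$ because $M$ is a model. So there is $r'\in Q$ with $H(r')\in C$ and $(M\setminus C,M)\models B(r')$.

Take any $L$ with $T\subseteq L\subseteq M$. The set $L\cup(V\setminus C)$ lies between $M\setminus C$ and $M$, and hence satisfies $B(r')$. By the choice of $C$, no atom of $V\setminus C$ is positive in $B(r')$. Removing the atoms outside $L$ one at a time gives $L\models B(r')$. Therefore $(T,M)\models B(r')$ and $H(r')\in T$, which contradicts $H(r')\in V$.

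(b)$\Rightarrow$(c). The programs $R$ in (c) are convex and covered by $G$.

(c)$\Rightarrow$(a). Suppose that $M$, $C$ and $r$ violate Definition~\ref{def:along}. Let $R$ consist of a fact for each atom of $M\setminus C$, and of $a\leftarrow b$ for each arc $(a,b)$ of $G$ inside $C$. Then $M\models P\cup R$ and $R^M=R$. Since $C$ is strongly connected, the only models of $R$ contained in $M$ are $M\setminus C$ and $M$. The former violates $r\in P^M$, so $M$ is an FLP answer set of $P\cup R$.

On the other hand, $(M\setminus C,M)$ conditionally satisfies the body of no rule with head in $C$. For rules of $P$ this is our assumption, and for rules of $R$ the body is an atom of $C$. So the least fixpoint of $K^{P\cup R}_M$ is contained in $M\setminus C$, and $M$ is not a PSP answer set. \qed
\end{proof}

\begin{example}
Both bodies of $P_1$ are non-convex and recursive. The arcs of $G_{P_1}$ are $(a,a)$ and $(b,b)$, so all loops are singletons, and $P_1$ is convex along $G_{P_1}$. The semantics continue to coincide after adding any convex rules, provided that no positive cycle through two or more atoms arises. More generally, $P$ is convex along $G$ if each body becomes convex whenever the atoms outside the strongly connected component of its head are fixed.
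\end{example}

Taking the complete graph answers the question of \cite{af} about the largest class, in two senses.

\begin{corollary}\label{cor:largest}
\begin{enumerate}
\item[(a)] Consider the classes of programs that are closed under union, contain all programs made of facts and rules $a\leftarrow b$, and have coinciding semantics. The programs convex along the complete graph form the greatest such class.
\item[(b)] For any class $\F$ of Boolean functions, the semantics coincide on all datalog$^{\F}$ programs if and only if all members of $\F$ are convex.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (a) follows from the theorem and the closure under unions noted in its proof. In (b), sufficiency follows from the theorem as well. For necessity, let $S$ apply a non-convex member of $\F$, with $X\subset Y\subset Z$, $X\models S$, $Y\not\models S$ and $Z\models S$. Pick $h\in Z\setminus X$. The program $\{h\leftarrow S\}$ violates Definition~\ref{def:along} for the complete graph, with $M=Z$ and $C=Z\setminus X$. Item (c) of the theorem then yields a datalog$^{\F}$ program on which the semantics differ. \qed
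\end{proof}

\subsection{Rests: Structures That Lack a Hole}\label{sec:rests}

For a convex structure, conditional satisfaction is decided by the two ends of the interval. We now ask when some other small set of tests is enough. A word $x$ \emph{contains} $w$ if $w$ is a subsequence of $x$, not necessarily contiguous. Otherwise $x$ \emph{avoids} $w$.

\begin{definition}[Holes]
A word $w$ is a \emph{hole} of $f$ if $\cl_w$ is a restriction of $f$. The class of all functions that do not have the hole $w$ is denoted by $\F_w$.
\end{definition}

The restrictions of $\cl_x$ are the clauses $\cl_u$ such that $x$ contains $u$, and the constant-1 functions of arity less than $|x|$. This has three consequences that we use throughout.
\begin{itemize}
\item $\cl_x\in\F_w$ if and only if $x$ avoids $w$.
\item $\F_u\subseteq\F_w$ if $w$ contains $u$. In particular, we may always assume that $w$ is nonempty.
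\item A hereditary class either omits some clause $\cl_w$, and is then contained in $\F_w$, or it contains all clauses and all constant-1 functions.
\end{itemize}

Each $\F_w$ is hereditary. It is also closed under conjunction. Indeed, if a restriction of $f\wedge g$ equals $\cl_w$, then the corresponding restrictions of $f$ and $g$ are true away from $w$, and one of them is false at $w$.

\begin{example}\label{ex:holes}
\begin{enumerate}
\item Convex functions lie in $\F_{01}$, since convexity is hereditary and $\cl_{01}$ is not convex.
\item Symmetric functions lie in $\F_{01}$ for the analogous reason. These are the aggregates $\mathit{COUNT}\in A$ for arbitrary sets $A$ of integers.
\item Functions of arity at most $k$ have no hole of length $k+1$.
\item Suppose that $f$ is monotone in an initial segment of its arguments and antimonotone in the others. Then $f\in\F_{10}$, because $\cl_{10}$ is neither monotone in its first argument nor antimonotone in its second. After sorting the domain, this covers bipolar functions with known polarities, such as $\mathit{SUM}\geq b$ with mixed signs and aligned dl-atoms.
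\item A condition $p(x)=0$, where $p$ is a polynomial of degree at most $k$ over a field, has no hole of length $k+1$. The reason is that a multilinear polynomial that is nonzero at exactly one point of $\{0,1\}^{k+1}$ has degree $k+1$.
\item Every clause can be written as $\mathit{SUM}\neq b$ with weights $1,2,4,\dots$. The class of these aggregates lies in no $\F_w$.
\end{enumerate}
\end{example}

The following lemma is the key step. For $w=1\cdots1$ it is the standard argument that picks a false point with the fewest ones, familiar from identity testing (see, e.g., \cite{sv}). We know of no earlier statement for arbitrary $w$.

\begin{lemma}\label{lem:key}
If $f\in\F_w$ is false at some word, then it is false at a word that avoids $w$.
\end{lemma}

\begin{proof}
Let $w=w_1\cdots w_d$. The \emph{greedy scan} of a word $x$ sets $p_0=0$ and takes for $p_j$ the least position after $p_{j-1}$ that carries the letter $w_j$. It finds all of $p_1,\dots,p_d$ exactly when $x$ contains $w$, and we then write $p(x)=(p_1,\dots,p_d)$.

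Suppose that every false point of $f$ contains $w$. Choose a false point $x$ for which $p(x)=(p_1,\dots,p_d)$ is lexicographically greatest. Let $y\neq x$ agree with $x$ outside the positions $p_1,\dots,p_d$, and let $p_j$ be the first position at which they differ.

The words $x$ and $y$ agree before $p_j$. So the scan of $y$ finds $p_1,\dots,p_{j-1}$, and it does not meet $w_j$ strictly between $p_{j-1}$ and $p_j$. It does not meet $w_j$ at $p_j$ either, since $y_{p_j}\neq x_{p_j}=w_j$. Hence $y$ avoids $w$, or $p(y)$ is lexicographically greater than $p(x)$. In both cases $f(y)=1$.

Fixing the arguments outside $p_1,\dots,p_d$ as in $x$ therefore turns $f$ into $\cl_w$, contrary to $f\in\F_w$. \qed
\end{proof}

The number of words that avoid $w$ depends only on its length, as observed by Chv\'atal and Sankoff \cite{cs}. Put
\[
\Phi_d(n)=\sum_{i=0}^{d-1}\binom{n}{i}.
\]

\begin{lemma}\label{lem:count}
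Let $|w|=d\geq1$. Exactly $\Phi_d(n)$ words of length $n$ avoid $w$, and they can be listed in polynomial time per word.
\end{lemma}

\begin{proof}
A word avoids $w$ if and only if its greedy scan finds fewer than $d$ positions. Conversely, any set of fewer than $d$ positions is found for exactly one word. Reading from left to right, that word carries the awaited letter of $w$ at the chosen positions, and the opposite letter elsewhere. \qed
\end{proof}

Given a structure $S$ and $I\subseteq M$, let $b_1,\dots,b_\ell$ be the atoms of $D_S\cap(M\setminus I)$, in the order of $S$. For $x\in\{0,1\}^\ell$ put $I_x=I\cup\{b_i\mid x_i=1\}$.

\begin{theorem}\label{thm:tests}
Let $S=f(a_1,\dots,a_n)$ and $|w|=d\geq1$. Then $f\in\F_w$ if and only if, for all $I\subseteq M$,
\begin{equation}\label{eq:test}
(I,M)\models S\quad\Longleftrightarrow\quad I_x\models S\ \text{ for all } x\in\{0,1\}^\ell \text{ that avoid } w.
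\end{equation}
The right-hand side takes $\Phi_d(\ell)$ evaluations of $f$.
\end{theorem}

\begin{proof}
Let $g(x)$ be the truth value of $S$ in $I_x$. The function $g$ is the restriction of $f$ that fixes the atoms in $I$ to 1 and those outside $M$ to 0. Moreover, $(I,M)\models S$ holds exactly when $g$ is constantly 1. If $f\in\F_w$, then $g\in\F_w$, and Lemma~\ref{lem:key} gives (\ref{eq:test}). If $f\notin\F_w$, choose $I$ and $M$ such that $g=\cl_w$. Then the left-hand side of (\ref{eq:test}) fails and the right-hand side holds. The count is Lemma~\ref{lem:count}. \qed
\end{proof}

For $w=01$ the tests are the words $1^i0^{\ell-i}$, which form a single chain from $I$ to $M$.

No test can be saved. Call a procedure \emph{black-box} for $\F$ if it decides conditional satisfaction for all $f\in\F$ and obtains information on $f$ only by evaluating it. It may be adaptive or nondeterministic. The following is an adversary argument of the kind used for teaching dimension \cite{gk}.

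\begin{theorem}\label{thm:optimal}
For every $n$, a black-box procedure for $\F_w$ needs $\Phi_{|w|}(n)$ evaluations in the worst case on functions of arity $n$. For a hereditary class that contains all clauses, it needs $2^n$.
\end{theorem}

\begin{proof}
Both classes contain the constant-1 function of arity $n$. Consider an accepting run for this function, with $I=\emptyset$ and $M=D_S$. If $\cl_x$ belongs to the class and the run does not evaluate at $x$, then the same run wrongly accepts $\cl_x$. There are $\Phi_{|w|}(n)$ such words $x$ in the first case, and $2^n$ in the second. \qed
\end{proof}

Thus a hereditary class admits no intermediate behavior. If any black-box method saves even one evaluation at one arity, then the class lies in some $\F_w$, and polynomially many evaluations suffice at all arities.

\subsection{Resolution: Complexity of Hereditary Classes}\label{sec:resolution}

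We begin with the upper bound for answer set checking.

\begin{proposition}\label{prop:check}
Let $|w|=d\geq1$, and let $P$ have $m$ rules whose bodies apply members of $\F_w$ of arity at most $n$. Whether $M$ is a PSP answer set of $P$ can be decided with at most $m\,\Phi_{d+1}(n+1)$ evaluations of bodies. The time is polynomial in this number and the size of the input.
\end{proposition}

\begin{proof}
One evaluation per rule decides $M\models P$. If $M$ is a model, iterate $K^P_M$ from $\emptyset$, using (\ref{eq:test}). The test for $r$ has to be repeated only when the current set has gained an atom of $D_{B(r)}$, and this decreases $\ell$. So each rule costs at most
\[
1+\sum_{\ell=0}^{n}\Phi_d(\ell)=1+\sum_{i=0}^{d-1}\binom{n+1}{i+1}=\Phi_{d+1}(n+1)
\]
evaluations. \qed
\end{proof}

For domains of size at most $k$, taking $d=k+1$ gives $2^{k+1}m$ evaluations, compared with $2^km^2$ in Theorem~3 of \cite{af}. For fixed $w$, the bound is polynomial however large the domains are.

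For lower bounds we turn one conditional satisfaction test into a program. Given $S$, interpretations $I\subseteq M$ and a fresh atom $h$, let
\[
P_{S,I,M}=\{a\leftarrow{}\mid a\in I\}\ \cup\ \{h\leftarrow S\}\ \cup\ \{a\leftarrow h\mid a\in M\setminus I\}.
\]

\begin{lemma}\label{lem:gadget}
Suppose that $I\models S$. If $(I,M)\models S$, then $M\cup\{h\}$ is the only PSP answer set of $P_{S,I,M}$. Otherwise there is none.
\end{lemma}

\begin{proof}
An answer set $A$ is a fixpoint of its operator, so $I\subseteq A\subseteq M\cup\{h\}$. If $h\notin A$, then $A=I$, which is not a model. Hence the only candidate is the model $A=M\cup\{h\}$. If $(I,M)\models S$, the iteration derives $I$, then $h$, and then all of $A$. Otherwise $I$ is a fixpoint of the operator, and $I\neq A$. \qed
\end{proof}

We also use the isolation theorem of Valiant and Vazirani \cite{vv}. It provides a randomized polynomial-time algorithm that maps a circuit $\varphi$ with $n$ inputs to a circuit $\varphi'$ with two properties. If $\varphi$ is unsatisfiable, then so is $\varphi'$. If $\varphi$ is satisfiable, then $\varphi'$ has exactly one satisfying assignment with probability $\Omega(1/n)$.

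\begin{theorem}\label{thm:boundary}
Let $\F$ be hereditary, with bodies given as circuits. Consider the following statements about datalog$^{\F}$ programs.
\begin{enumerate}
\item[(a)] $\F$ omits some clause.
\item[(b)] PSP answer set checking is feasible in polynomial time.
\item[(c)] Cautious reasoning under PSP is in $\coNP$.
\item[(d)] Every program $P$ can be rewritten in polynomial time into a convex program $P'$ such that deleting the new atoms maps the answer sets of $P'$ bijectively to the PSP answer sets of $P$.
\end{enumerate}
Statement (a) implies the other three. Unless $\coNP\subseteq\NP/\poly$, all four are equivalent.
\end{theorem}

In (d) the semantics of $P'$ is immaterial, by Theorem~\ref{thm:coincidence}. The inclusion $\coNP\subseteq\NP/\poly$ would collapse the polynomial hierarchy to its third level \cite{yap}.

\begin{proof}
Assume (a), so that $\F\subseteq\F_w$ for a fixed word $w$. Appending $01$ to $w$ ensures that conjunctions of atoms also lie in $\F_w$. Proposition~\ref{prop:check} gives (b). For (c), guess an interpretation over the atoms of the program that omits the queried atom, and check it.

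For (d), introduce a new atom $\bar a$ for each atom $a$ of $P$. For each body $S$, define $S^*$ over $D_S\cup\{\bar a\mid a\in D_S\}$ by
\[
L\models S^*\quad\Longleftrightarrow\quad J\models S\ \text{ for all $J$ with }\ L\cap D_S\subseteq J\subseteq\{a\in D_S\mid\bar a\notin L\}.
\]
This structure is monotone, because enlarging $L$ can only shrink the range of $J$. If that range is empty then $S^*$ is true, and otherwise (\ref{eq:test}) evaluates it in polynomial time. So a circuit for $S^*$ can be built in polynomial time. Let $P'$ consist of $H(r)\leftarrow B(r)^*$ for $r\in P$ and of $\bar a\leftarrow\naf a$ for the atoms $a$ of $P$. This program is convex.

A PSP answer set of $P'$ is a fixpoint of its operator, and so has the form $M'=M\cup N$, where $M$ is a set of atoms of $P$ and $N=\{\bar a\mid a\notin M\}$. For any set of this form, $M'\models P'$ if and only if $M\models P$. If both hold, then every value of $K^{P'}_{M'}$ contains $N$, and monotonicity of the bodies $B(r)^*$ gives
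\[
K^{P'}_{M'}(I\cup N)=K^P_M(I)\cup N\qquad\text{for all } I\subseteq M.
\]
Hence $M'$ is a PSP answer set of $P'$ exactly when $M$ is one of $P$.

Now assume that (a) fails, so that $\F$ contains all clauses and all constant-1 functions. Each of (b), (c) and (d) yields a nondeterministic polynomial-time machine $\mathcal N$ that accepts a legal program exactly when it has a PSP answer set. Under (b), guess and check. Under (c), use that a fresh atom is a cautious consequence exactly when there is no answer set. Under (d), rewrite and then guess and check, using Proposition~\ref{prop:check} with $w=01$. We show that $\mathcal N$ puts unsatisfiability of circuits in $\NP/\poly$.

Let $\varphi$ be a circuit described by $s$ bits. Run the isolation algorithm independently $t=O(s^2)$ times, obtaining $\varphi_1,\dots,\varphi_t$. If $\varphi$ is satisfiable, then the probability that no $\varphi_i$ has exactly one satisfying assignment is less than $2^{-s}$. By a union bound, one choice of the random bits works for all satisfiable circuits described by $s$ bits. This choice is the advice.

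Let $S_i$ be the structure that applies $\neg\varphi_i$ to distinct atoms. Accept $\varphi$ if, for every $i$, we have $\emptyset\models S_i$ and $\mathcal N$ accepts $P_{S_i,\emptyset,D_{S_i}}$.

If $\varphi$ is unsatisfiable, then every $\neg\varphi_i$ is constantly 1. All the programs are then legal and have an answer set by Lemma~\ref{lem:gadget}, so $\varphi$ is accepted. If $\varphi$ is satisfiable, then some $\neg\varphi_i$ is a clause. For this $i$, either $\emptyset\not\models S_i$, or the program is legal and has no answer set by Lemma~\ref{lem:gadget}. So $\varphi$ is rejected, whatever $\mathcal N$ does on the other programs. Thus $\coNP\subseteq\NP/\poly$. \qed
\end{proof}

If $\F$ is also closed under permuting arguments, then the order of domains plays no role. Every word is a permutation of a subsequence of some $1^k0^k$. Hence (a) then says that, for some $k$, the class omits the implication $a_1\wedge\dots\wedge a_k\rightarrow b_1\vee\dots\vee b_k$.

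The convex functions are hereditary and closed under conjunction. For classes that share these two properties, the classification needs no complexity assumption. We use the result of \cite{af-boundary} that cautious reasoning under FLP over datalog$^{\{f\}}$ is $\Pi^P_2$-hard for every non-convex $f$.

\begin{theorem}\label{thm:trichotomy}
Let $\F$ be hereditary and closed under conjunction, with bodies given as circuits. Exactly one of the following cases applies to datalog$^{\F}$.
\begin{enumerate}
\item[(a)] All members of $\F$ are convex. The semantics coincide, and cautious reasoning is in $\coNP$.
\item[(b)] $\F$ has a non-convex member, but does not contain all Boolean functions. The semantics differ. Cautious reasoning is $\Pi^P_2$-complete under FLP and in $\coNP$ under PSP.
\item[(c)] $\F$ contains all Boolean functions. The semantics differ, and cautious reasoning is $\Pi^P_2$-complete under both.
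\end{enumerate}
\end{theorem}

\begin{proof}
A function is either constantly 1 or the conjunction of the clauses $\cl_x$ over its false points $x$. So if $\F$ contains all clauses, it contains all functions. In cases (a) and (b) it therefore omits a clause, and Theorem~\ref{thm:boundary} gives the bounds for PSP. The claims on coincidence are Corollary~\ref{cor:largest}(b). Membership in $\Pi^P_2$ holds for both semantics because answer sets can be checked in polynomial time with an $\NP$ oracle. Hardness under FLP is the cited result.

Hardness under PSP in case (c) is due to Pelov \cite{pelov}, and we include a short argument.\footnote{We do not use the reduction printed in the proof of Theorem~2 of \cite{af}. Its body $\mu(E')$ is monotone as written, so the resulting program is convex.} Given a formula $\exists\vec x\,\forall\vec y\,E(\vec x,\vec y)$, take the rules
\[
x_i\leftarrow\naf\bar x_i,\qquad \bar x_i\leftarrow\naf x_i,\qquad h\leftarrow E(\vec x,\vec y),\qquad y_j\leftarrow h,\qquad q\leftarrow\naf h
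\]
for all $i$ and $j$. An answer set without $q$ must have the form $M=X\cup\{h\}\cup\{\vec y\,\}$, where $X$ contains exactly one of $x_i$ and $\bar x_i$ for each $i$. Every such $M$ is a model, and the first step of its iteration derives $X$. If $(X,M)\models E$, the iteration goes on to reach $M$. Otherwise $X$ is a fixpoint. Finally, $(X,M)\models E$ says that $\forall\vec y\,E$ holds for the assignment given by $X$. So $q$ is a cautious consequence exactly when the formula is false. \qed
\end{proof}

Case (b) contains infinitely many classes and no greatest one. Indeed, $\cl_w\in\F_{w0}\setminus\F_w$, and each class in case (b) lies in some $\F_w$. Figure~\ref{fig:picture} summarizes the results.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Hereditary class & \ Coincidence\ \ & FLP & PSP\\ \hline
Convex functions only & yes & in $\coNP$ & in $\coNP$\\
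Not convex, omits a clause\ \ & no & \ $\Pi^P_2$-complete\ \ & in $\coNP$\\
Contains all clauses & no & $\Pi^P_2$-complete & not in $\coNP$\,$^\dagger$\\
All Boolean functions & no & $\Pi^P_2$-complete & \ $\Pi^P_2$-complete
\end{tabular}
\caption{Cautious reasoning with bodies given as circuits ($^\dagger$unless $\coNP\subseteq\NP/\poly$). For classes closed under conjunction, the last two rows describe the same class.}
\label{fig:picture}
\end{figure}

We close with two propositions that delimit these theorems. The first shows that, without closure under conjunction, PSP can fall between the two levels.

\begin{proposition}\label{prop:between}
Let $\F$ be the hereditary class of all clauses and all constant-1 functions, given as circuits. Cautious reasoning under PSP over datalog$^{\F}$ is in $\Delta^P_2$. Hence it is not $\Pi^P_2$-hard unless $\Pi^P_2=\Delta^P_2$, and it is not in $\coNP$ unless $\coNP\subseteq\NP/\poly$.
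\end{proposition}

\begin{proof}
With an $\NP$ oracle, find the false point of each body from $\F$, if it has one. Such a body is conditionally satisfied exactly when the interval misses this point. Answer sets can now be checked in polynomial time, so one further query decides cautious reasoning. The last claim is Theorem~\ref{thm:boundary}. \qed
\end{proof}

The second concerns encodings that reveal more than a circuit does, such as truth tables. For these, a class containing all clauses may well be tractable. The exact condition is then computational rather than combinatorial.

\begin{proposition}\label{prop:encoding}
For any class $\F$ and any fixed encoding of it, cautious reasoning under PSP over datalog$^{\F}$ is in $\coNP$ if and only if conditional satisfaction for members of $\F$ is in $\NP$.
\end{proposition}

\begin{proof}
A model $M$ is a PSP answer set exactly when its atoms can be listed as $a_1,\dots,a_t$ so that each $a_i$ heads a rule $r_i$ with $(\{a_1,\dots,a_{i-1}\},M)\models B(r_i)$. If conditional satisfaction is in $\NP$, guess a model without the queried atom, such a list, and the certificates. Conversely, to verify $(I,M)\models S$, check that $I\models S$ and verify that a fresh atom is not a cautious consequence of $P_{S,I,M}$. This is correct by Lemma~\ref{lem:gadget}. \qed
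\end{proof}

\section{Discussion}

In \cite{af} the transition for PSP was described through the size of domains, and it appeared irregular. For hereditary classes, Theorem~\ref{thm:boundary} shows that it is governed by one forbidden restriction. Under the stated assumption, the classes that omit a clause are exactly those for which membership in $\coNP$ holds under every encoding. Large non-convex domains are harmless in themselves. For instance, the aggregates $\mathit{COUNT}\neq k$, given in \cite{af} as an example of an unbounded family, all lie in $\F_{01}$.

The order of a domain can carry real information. All clauses are bipolar, so bipolar functions of unknown polarity fall on the hard side when given as circuits. Listing the monotone arguments first places them in $\F_{10}$. An external source can therefore make its atoms tractable by declaring an order and one missing hole, without exposing how the atoms are computed. Conditional satisfaction distributes over conjunction, so a body may combine several such atoms, each with its own order and its own word of bounded length. By Theorem~\ref{thm:boundary}(d), an FLP solver for convex programs can then compute the PSP answer sets, even where the two semantics of the original program differ.

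Two questions remain open. The first concerns the largest hereditary class that is closed under permutations and omits $\cl_{1^k0^k}$. It contains $\cl_x$ for every $x$ with fewer than $k$ ones, so our arguments place the number of evaluations it needs between $\Phi_k(n)$ and $\Phi_{2k}(n)$. We do not know the exact exponent. The second is to determine which hereditary classes containing all clauses make PSP $\Pi^P_2$-hard. Proposition~\ref{prop:between} shows that not all of them do, unless the polynomial hierarchy collapses.

\end{document}
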